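\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{babel,amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmc}{\mathrm{C}}
\newcommand{\kker}{\mathrm{k}}
\newcommand{\Fun}{\mathcal{F}_\alpha^\eta}
\newcommand{\Gun}{\mathcal{G}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Pens}{\mathcal{P}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Mtt}{\mathtt{M}}
\newcommand{\Ltt}{\mathtt{L}}
\newcommand{\mtt}{\mathtt{m}}
\newcommand{\ctt}{\mathtt{c}}
\newcommand{\KL}[2]{\textup{KL}\left(#1\middle\vert #2\right)}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{A Short Proof of Convergence for the Wasserstein Gradient Flow\\ of Fredholm Integral Equations of the Second Kind}
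\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crucinio and Johansen solve Fredholm equations of the second kind by simulating a McKean--Vlasov diffusion. Their main result is that a regularized Kullback--Leibler functional has a unique minimizer, to which the law of this diffusion converges in Wasserstein distance. We give a short proof under the same assumptions. It rests on one exact identity, Pinsker's inequality and textbook properties of linear Langevin diffusions, and involves no analysis of the nonlinear Fokker--Planck equation. The proof also shows that the convergence is exponential, and the same identity gives a rate for the invariant measure of the associated particle system.
\end{abstract}

\section{Introduction}

Given a forcing $\varphi$, a kernel $\kker$ and a scalar $\lambda$, a Fredholm integral equation of the second kind asks for a function $\pi$ on $\rset^d$ such that
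\begin{equation}
\label{eq:fe}
\pi(x)=\varphi(x)+\lambda\int_{\rset^d}\kker(x,y)\pi(y)\rmd y .
\end{equation}
When $\pi$ is a probability density, Crucinio and Johansen \cite{cj} replace \eqref{eq:fe} by the minimization of
\begin{equation}
\label{eq:F}
\Fun(\pi)=\KL{\pi}{\varphi+\lambda\int_{\rset^d}\kker(\cdot,y)\pi(y)\rmd y+\eta}+\alpha\KL{\pi}{\pi_0},
\end{equation}
where $\alpha,\eta>0$ and $\pi_0$ is a reference measure. The Wasserstein gradient flow of $\Fun$ is the law $\pi_t$ of a McKean--Vlasov stochastic differential equation (SDE). The main result of \cite{cj}, stated there as Propositions 1(b) and 4, is that $\Fun$ has a unique minimizer $\pi^\star$ and that $\W_2(\pi_t,\pi^\star)\to0$ as $t\to\infty$. This is the result we reprove.

In \cite{cj} the convergence is deduced from \cite[Thm. 2.11]{hrss}. The proof of that theorem establishes a dissipation identity for the nonlinear Fokker--Planck equation and then combines LaSalle's invariance principle with the HWI inequality. A shorter route from the dissipation identity was found in \cite{chizat,nws}, where the optimality gap at $\mu$ is bounded by the divergence of $\mu$ from a \emph{proximal Gibbs measure} $\hat\mu$. All three works assume that the functional is still convex once its entropy is removed. This can fail for \eqref{eq:F} (see Section~\ref{sec:min}), so their theorems do not apply here as stated.

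Non-convexity which is small compared with a log-Sobolev constant is allowed in \cite[Sec. 2.3]{mr}, but there is no such smallness in \eqref{eq:F}. The closest work is \cite{ccf}, which only asks for convexity when part of the entropy is retained, as is the case here. On $\rset^d$ it proceeds through two-sided Gaussian bounds on the density, and obtains superpolynomial rates for sub-Gaussian initial laws and Lipschitz perturbations of a quadratic confinement. Exponential convergence near equilibrium under the same kind of convexity is shown in \cite{wc}.

Our proof borrows the measure $\hat\mu$ from \cite{chizat,nws} and adds two observations. First, the error made by linearizing the interaction term at $\mu$ is explicit, and Fenchel's inequality can be applied to it \emph{relative to $\hat\mu$ instead of $\mu$}. Together with Pinsker's inequality, this recovers the bound on the optimality gap in a few lines, whatever the size of the interaction. Second, no dissipation identity is needed. If the law in the drift is frozen over short time steps, each step is a linear Langevin diffusion and shrinks the gap by a fixed factor, up to a negligible error. We never use the existence of a density for $\pi_t$.

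Section~\ref{sec:min} deals with the minimization problem and Section~\ref{sec:sde} with the SDE; together they give the main result. Section~\ref{sec:ips}, which is not needed for it, treats the invariant measure of the particle system. Complete proofs are in the appendices.

\subsection{Notation}

We write $\Pens(\rset^d)$ for the probability measures on $\rset^d$, $\Pens_p(\rset^d)$ for those with a finite $p$-th moment and $\W_p$ for the $p$-Wasserstein distance. Measures are identified with their Lebesgue densities. We set $\mu[f]=\int f\rmd\mu$ and $\norm{\mu-\nu}_1=\sup_{|f|\le1}(\mu-\nu)[f]$. The norm $\norm{f}_{\rmc^n}$ is the sum of the supremum norms of $f$ and of its derivatives up to order $n$. We use Pinsker's and Fenchel's inequalities: for $\nu,\omega\in\Pens(\rset^d)$ and any positive function $r$ with $\log r$ bounded,
\begin{align}
\norm{\nu-\omega}_1^2&\le2\KL{\nu}{\omega},\label{eq:pinsker}\\
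\nu[\log r]&\le\KL{\nu}{\omega}+\omega[r-1].\label{eq:fenchel}
\end{align}
The latter is the $\omega$-integral of $s\log(r/s)\le r-s$ at $s=\rmd\nu/\rmd\omega$. The parameters $\alpha,\eta>0$ are fixed and $\sigma=1+\alpha$. The letter $C$ denotes a finite constant which may change from line to line. It depends only on the data of \eqref{eq:F} and, where relevant, on the second moment of the initial condition.

\section{The Minimization Problem}
\label{sec:min}

We work under Assumptions 1 and 3 of \cite{cj}, which we restate.

\begin{assumption}
\label{ass:k}
The functions $\kker$ and $\varphi$ are smooth and non-negative. A constant $\Mtt$ bounds $\kker$ with its derivatives up to order three, and $\varphi$ with its derivatives up to order two.
\end{assumption}

\begin{assumption}
\label{ass:U}
We have $\pi_0\propto e^{-U}$, where $U$ is smooth, $\nabla U$ is $\Ltt$-Lipschitz and, for some $\mtt,\ctt>0$ and all $x,y\in\rset^d$,
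\[
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\mtt\norm{x-y}^2-\ctt .
\]
\end{assumption}

Two conventions give a meaning to \eqref{eq:F}. First, the right hand side of \eqref{eq:fe} is non-negative for every $\pi$, that is, $\varphi(x)+\lambda\kker(x,y)\ge0$. This is automatic for $\lambda\ge0$, and is used implicitly throughout \cite{cj}. Second, $\Fun=+\infty$ outside $\Dom=\{\nu:\KL{\nu}{\pi_0}<\infty\}$. Assumption~\ref{ass:U} gives $C^{-1}\norm{x}^2-C\le U(x)\le C(1+\norm{x}^2)$, so $\Dom$ is the set of densities with finite second moment and finite entropy. Any other potential of quadratic growth defines the same set.

For $\mu\in\Pens(\rset^d)$ let
\[
K(x,y)=\varphi(x)+\lambda\kker(x,y)+\eta,\qquad h_\mu(x)=\mu[K(x,\cdot)],\qquad \Gun(\mu)=-\mu[\log h_\mu].
\]
Then $\eta\le h_\mu\le C$ and, on $\Dom$,
\begin{equation}
\label{eq:split}
\Fun(\mu)=\sigma\mu[\log\mu]+\alpha\mu[U]+\Gun(\mu)+\text{const}.
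\end{equation}
The interaction term $\Gun$ need not be convex. For instance, take $\varphi=0$, $\lambda>0$ and $\kker(x,y)=e^{-\norm{x-y}^2}$, one of the examples in \cite{cj}. The minimizers of $\Gun$ are then exactly the point masses, which do not form a convex set.

The first variation of $\Gun$ and the proximal Gibbs measure are
\begin{equation}
\label{eq:V}
V_\mu(x)=1-\log h_\mu(x)-\int_{\rset^d}\frac{K(z,x)}{h_\mu(z)}\rmd\mu(z),\qquad \hat\mu\propto e^{-(V_\mu+\alpha U)/\sigma}.
\end{equation}
The following result bounds the optimality gap from both sides. For convex $\Gun$, inequalities of this form are due to \cite{chizat,nws}.

\begin{prop}
\label{prop:min}
Under Assumptions~\ref{ass:k} and~\ref{ass:U}, for any $\alpha,\eta>0$, the equation $\hat\mu=\mu$ has a unique solution $\pi^\star$, which is the unique minimizer of $\Fun$. For all $\mu\in\Dom$,
\begin{equation}
\label{eq:sandwich}
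\alpha\KL{\mu}{\pi^\star}\le\Fun(\mu)-\Fun(\pi^\star)\le\Lambda\KL{\mu}{\hat\mu},
\end{equation}
where $\Lambda=\sigma+2A+A^2/\alpha$ and $A=|\lambda|\Mtt/\eta$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:min}.
\end{proof}

\section{Convergence of the McKean--Vlasov SDE}
\label{sec:sde}

In this notation, the SDE of \cite{cj} reads
\begin{equation}
\label{eq:sde}
\rmd X_t=b(X_t,\pi_t)\rmd t+\sqrt{2\sigma}\,\rmd B_t ,
\end{equation}
where $B$ is a Brownian motion, $\pi_t$ is the law of $X_t$ for $t>0$, and
\[
b(x,\mu)=\frac{\nabla h_\mu(x)}{h_\mu(x)}+\int_{\rset^d}\frac{\lambda\nabla_x\kker(z,x)}{h_\mu(z)}\rmd\mu(z)-\alpha\nabla U(x)=-\nabla(V_\mu+\alpha U)(x).
\]

\begin{prop}
\label{prop:conv}
Under Assumptions~\ref{ass:k} and~\ref{ass:U}, for any $\alpha,\eta>0$ there exists $\kappa>0$ with the following property. For every square integrable $X_0$, \eqref{eq:sde} has a unique strong solution, and for all $t\ge1$
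\[
\W_2(\pi_t,\pi^\star)^2\le Cte^{-\kappa t}.
\]
In particular, $\W_2(\pi_t,\pi^\star)\to0$ as $t\to\infty$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The law of $X_0$ need not have a density, nor the moment of order $p>2$ required in \cite{hrss}. Square integrability cannot be dropped. Indeed, Gr\"onwall's lemma applied backwards in time gives $\norm{X_0}\le Ce^{Ct}(1+\norm{X_t}+\sup_{s\le t}\norm{B_s})$, so without it $\W_2(\pi_t,\pi^\star)$ is infinite for every $t$.

\section{Particle System}
\label{sec:ips}

The particle approximation of \eqref{eq:sde} is driven by independent Brownian motions $B^1,\dots,B^N$:
\begin{equation}
\label{eq:ips}
\rmd X^i_t=b\Big(X^i_t,\frac1N\sum_{l=1}^N\delta_{X^l_t}\Big)\rmd t+\sqrt{2\sigma}\,\rmd B^i_t,\qquad i\in\{1,\dots,N\}.
\end{equation}
In \cite[Prop. 7]{cj}, the one-particle marginal of its invariant measure is shown to converge to $\pi^\star$ in $\W_1$. That proof combines the long-time behaviour of \eqref{eq:sde} with propagation of chaos and compactness. The identity behind Proposition~\ref{prop:min} gives the same conclusion directly, with a rate.

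\begin{prop}
\label{prop:ips}
Under Assumptions~\ref{ass:k} and~\ref{ass:U}, for any $\alpha,\eta>0$, $\pi^\star$ is the only invariant probability measure of \eqref{eq:sde}. For each $N\ge1$, \eqref{eq:ips} has a unique invariant probability measure, whose one-particle marginal $\pi^N$ satisfies
\[
\W_2(\pi^N,\pi^\star)^2\le C\,\frac{1+\log N}{N}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:ips}.
\end{proof}

\section{Discussion}

The proofs show what the regularization does. The functional \eqref{eq:split} contains $1+\alpha$ units of entropy. By Fenchel's inequality, one unit compensates for the non-convexity of $\Gun$, whatever the kernel. The remaining $\alpha$ units give uniqueness of the minimizer and exponential convergence.

We have not tried to optimize $\kappa$. It involves a Holley--Stroock constant and is very small when $\alpha$ or $\eta$ is small, so it is not a guide for tuning the algorithm. The results of \cite{cj} on the limit $\alpha,\eta\to0$, on finite-time approximation errors and on the mixing rate for fixed $N$ are neither used nor reproved here.

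\appendix

\section{Proof of Proposition~\ref{prop:min}}
\label{app:min}

\subsection{Auxiliary Result}

\begin{lemma}
\label{lem:reg}
For all $\mu\in\Pens(\rset^d)$ we have $\norm{V_\mu}_{\rmc^2}\le C$, and for all $\mu,\nu\in\Pens_1(\rset^d)$
\[
\norm{h_\nu/h_\mu-1}_{\rmc^2}+\norm{V_\nu-V_\mu}_{\rmc^1}\le C\,\W_1(\mu,\nu).
\]
\end{lemma}
\begin{proof}
The derivatives of $\kker$ of order at most two are bounded and Lipschitz. Differentiating under the integral sign therefore gives $\norm{h_\mu}_{\rmc^2}\le C$ and $\norm{h_\nu-h_\mu}_{\rmc^2}\le C\W_1(\mu,\nu)$. Since $h_\mu,h_\nu\ge\eta$, this bounds $V_\mu$, $h_\nu/h_\mu-1$ and $\log h_\nu-\log h_\mu$ as required. The difference of the integral terms in \eqref{eq:V} is
\[
\int K(z,x)\Big(\frac1{h_\nu(z)}-\frac1{h_\mu(z)}\Big)\rmd\nu(z)+\int\frac{K(z,x)}{h_\mu(z)}\rmd(\nu-\mu)(z).
\]
Its $\rmc^1$ norm is at most $C\W_1(\mu,\nu)$, because the last integrand and its gradient in $x$ are $C$-Lipschitz in $z$.
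\end{proof}

\subsection{Proof of Proposition~\ref{prop:min}}

\paragraph{The identity.}
Let $\mu,\nu\in\Pens(\rset^d)$ and $r=h_\nu/h_\mu$. By Fubini's theorem, $\nu[V_\mu]=1-\nu[\log h_\mu]-\mu[r]$. Hence
\begin{equation}
\label{eq:R}
\Gun(\nu)=\nu[V_\mu]+\Rem(\nu,\mu),\qquad \Rem(\nu,\mu):=\mu[r-1]-\nu[\log r].
\end{equation}
By \eqref{eq:split}, $\Fun(\nu)$ thus equals $\sigma\KL{\nu}{\hat\mu}+\Rem(\nu,\mu)$ up to a term independent of $\nu$. As $\Rem(\mu,\mu)=0$, for $\mu,\nu\in\Dom$ we get
\begin{equation}
\label{eq:identity}
\Fun(\nu)-\Fun(\mu)=\sigma\KL{\nu}{\hat\mu}-\sigma\KL{\mu}{\hat\mu}+\Rem(\nu,\mu).
\end{equation}
Bounding $\nu[\log r]$ by \eqref{eq:fenchel} with $\omega=\hat\mu$, and recalling that $\sigma-1=\alpha$, we obtain
\begin{equation}
\label{eq:key}
\Fun(\nu)-\Fun(\mu)\ge\alpha\KL{\nu}{\hat\mu}-\sigma\KL{\mu}{\hat\mu}+(\mu-\hat\mu)[r-1].
\end{equation}
Both halves of \eqref{eq:sandwich} come from this inequality.

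\paragraph{The minimizer and the lower bound.}
Since $|V_\mu|\le C$, there is $C_0$ such that every $\hat\mu$ belongs to $S=\{\nu\in\Pens(\rset^d):\nu(\rmd x)\le C_0e^{-\alpha U(x)/\sigma}\rmd x\}$. This set is convex and weakly compact. Its elements have uniformly Gaussian tails, so weak convergence in $S$ implies convergence in $\W_1$. By Lemma~\ref{lem:reg}, $\mu\mapsto\hat\mu$ is therefore continuous on $S$, and the Schauder--Tychonoff theorem gives a fixed point $\pi^\star$. Any fixed point lies in $\Dom$, and \eqref{eq:key} with $\mu=\hat\mu=\pi^\star$ reads
\[
\Fun(\nu)-\Fun(\pi^\star)\ge\alpha\KL{\nu}{\pi^\star}.
\]
This is the lower bound. It shows that any fixed point is the unique minimizer, so the fixed point is unique too.

\paragraph{The upper bound.}
Set $p=\norm{\mu-\hat\mu}_1$ and $q=\norm{\nu-\hat\mu}_1$. Then $|r-1|\le A\norm{\nu-\mu}_1\le A(p+q)$. By Young's inequality and \eqref{eq:pinsker},
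\[
|(\mu-\hat\mu)[r-1]|\le Ap(p+q)\le\Big(A+\frac{A^2}{2\alpha}\Big)p^2+\frac\alpha2q^2\le(\Lambda-\sigma)\KL{\mu}{\hat\mu}+\alpha\KL{\nu}{\hat\mu}.
\]
Inserting this in \eqref{eq:key} gives $\Fun(\mu)-\Fun(\nu)\le\Lambda\KL{\mu}{\hat\mu}$, and we take $\nu=\pi^\star$. \qed

\section{Proof of Proposition~\ref{prop:conv}}
\label{app:conv}

\subsection{Basics on Langevin Diffusions}

We use the following classical facts. Let $\omega\propto e^{-W}$, where $W$ is twice continuously differentiable with bounded Hessian, and let $(Q_s)_{s\ge0}$ be the semigroup of $\rmd Z_s=-\nabla W(Z_s)\rmd s+\sqrt2\,\rmd B_s$. Suppose that $|W-W_0|\le\beta$ for a smooth $W_0$ with $\nabla^2W_0\succeq\theta\,\mathrm{Id}$, $\theta>0$. By the Bakry--\'Emery and Holley--Stroock criteria, $\omega$ satisfies a log-Sobolev inequality with constant $\ell=\theta e^{-2\beta}$. Consequently, for all $\nu\in\Pens_2(\rset^d)$,
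\begin{equation}
\label{eq:classical}
\KL{\nu Q_s}{\omega}\le e^{-2\ell s}\KL{\nu}{\omega},\qquad \frac\ell2\W_2(\nu,\omega)^2\le\KL{\nu}{\omega}.
\end{equation}
See \cite[Ch. 5]{bgl} for the two criteria and the first inequality, and \cite[Thm. 1]{ov} for the second.

For fixed $\mu$, let $(P^\mu_s)_{s\ge0}$ be the semigroup of $\rmd Z_s=b(Z_s,\mu)\rmd s+\sqrt{2\sigma}\,\rmd B_s$.

\begin{lemma}
\label{lem:linear}
There exists $\rho>0$ such that, for all $\mu\in\Pens(\rset^d)$, $\nu\in\Pens_2(\rset^d)$ and $s\ge0$,
\[
\KL{\nu P^\mu_s}{\hat\mu}\le e^{-\rho s}\KL{\nu}{\hat\mu},\qquad \rho\,\W_2(\nu,\hat\mu)^2\le\KL{\nu}{\hat\mu}.
\]
\end{lemma}
\begin{proof}
It suffices to find a smooth strongly convex $U_0$ with $U-U_0$ bounded; the same reduction is used in \cite{ma} under a related hypothesis. Indeed, $|V_\mu|\le C$, so \eqref{eq:classical} then applies to $W=(V_\mu+\alpha U)/\sigma$ and $W_0=\alpha U_0/\sigma$ with $\ell$ independent of $\mu$. As $P^\mu_s=Q_{\sigma s}$, we may take $\rho=\ell/2$.

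Let $u(x)=U(x)-\mtt\norm{x}^2/4$, whose gradient is Lipschitz with constant $L=\Ltt+\mtt/2$. For a unit vector $v$ and $s\ge0$, the quantity $\langle\nabla u(x+sv)-\nabla u(x),v\rangle$ is at least $-Ls$. By Assumption~\ref{ass:U}, it is non-negative when $s^2\ge2\ctt/\mtt$. Integrating in $s$ shows that every tangent plane of $u$ lies below $u+L\ctt/\mtt$. The supremum $\bar u$ of these planes is thus a convex function with $u\le\bar u\le u+L\ctt/\mtt$. If $g$ is the standard Gaussian density, then $|u*g-u|\le Ld/2$ by Taylor's formula. Hence $U_0=\bar u*g+\mtt\norm{\cdot}^2/4$ has the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}

By Lemma~\ref{lem:reg} and Assumption~\ref{ass:U},
\begin{equation}
\label{eq:lip}
\norm{b(x,\mu)}\le C(1+\norm{x}),\qquad \norm{b(x,\mu)-b(y,\nu)}\le C\big(\norm{x-y}+\W_1(\mu,\nu)\big).
\end{equation}
A McKean--Vlasov SDE with Lipschitz coefficients and square integrable initial condition has a unique strong solution, which is square integrable \cite[Thm. 4.21]{cd}.

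Fix $t\ge1$ and an integer $n\ge t$, and set $\gamma=t/n\le1$. We write $C_t$ for any quantity of the form $Ce^{Ct}$, with $C$ independent of $t$ and $n$. Let $\xi$ be a standard Gaussian vector independent of $(X_0,B)$. Define $Y_0=X_0+\sqrt\gamma\,\xi$ and, successively for $j=0,\dots,n-1$,
\[
\rmd Y_s=b(Y_s,\mu_j)\rmd s+\sqrt{2\sigma}\,\rmd B_s,\qquad j\gamma\le s\le(j+1)\gamma,
\]
where $\mu_j$ is the law of $Y_{j\gamma}$. Thus $\mu_{j+1}=\mu_jP^{\mu_j}_\gamma$. We derive a one-step recursion for $\Fun(\mu_j)$, as is done for Euler schemes in \cite{vw,nws}.

\paragraph{The frozen process is close to the SDE.}
The first bound in \eqref{eq:lip} and Gr\"onwall's lemma give, for $j\gamma\le s\le(j+1)\gamma$,
\begin{equation}
\label{eq:moments}
\norm{Y_s}_{L^2}\le C_t,\qquad \norm{Y_s-Y_{j\gamma}}_{L^2}\le C_t\sqrt\gamma .
\end{equation}
Let $\delta(s)=\norm{X_s-Y_s}_{L^2}$. On the same interval $\W_1(\pi_s,\mu_j)\le\delta(s)+C_t\sqrt\gamma$, so the second bound in \eqref{eq:lip} gives $\delta(s)\le\sqrt{d\gamma}+C\int_0^s(\delta(s')+C_t\sqrt\gamma)\rmd s'$. By Gr\"onwall's lemma again,
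\begin{equation}
\label{eq:close}
\W_2(\pi_t,\mu_n)\le\delta(t)\le C_t\sqrt\gamma .
\end{equation}

\paragraph{The remainder over one step is small.}
It\^o's formula and \eqref{eq:moments} give $|(\mu_{j+1}-\mu_j)[f]|\le C_t\gamma\norm{f}_{\rmc^2}$ for every twice continuously differentiable $f$ with $\norm{f}_{\rmc^2}<\infty$. Let $r=h_{\mu_{j+1}}/h_{\mu_j}$. Taking $f=K(x,\cdot)$ shows that $|r-1|\le C_t\gamma$. Lemma~\ref{lem:reg} and \eqref{eq:moments} show that $\norm{r-1}_{\rmc^2}\le C_t\sqrt\gamma$. Now
\begin{equation}
\label{eq:log}
-\log w\le\frac1w-1=-(w-1)+\frac{(w-1)^2}{w}\qquad\text{for all }w>0,
\end{equation}
and $r\ge1/C$. Hence, taking $f=r-1$,
\begin{equation}
\label{eq:rem}
\Rem(\mu_{j+1},\mu_j)\le(\mu_j-\mu_{j+1})[r-1]+C\sup|r-1|^2\le C_t\gamma^{3/2}.
\end{equation}

\paragraph{The gap contracts.}
Let $E_j=\Fun(\mu_j)-\Fun(\pi^\star)\ge0$. The measure $\mu_0$ has second moment at most $C$ and density at most $\gamma^{-d/2}$. So $\mu_0\in\Dom$ and, by \eqref{eq:split}, $E_0\le C(1+\log(1/\gamma))$. By Lemma~\ref{lem:linear} and induction, every $\mu_j$ is in $\Dom$. Combining \eqref{eq:identity}, Lemma~\ref{lem:linear} and \eqref{eq:rem}, and then using the upper bound in \eqref{eq:sandwich}, we find
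\[
E_{j+1}-E_j\le-\sigma(1-e^{-\rho\gamma})\KL{\mu_j}{\hat\mu_j}+C_t\gamma^{3/2}\le-\kappa\gamma E_j+C_t\gamma^{3/2}.
\]
Here $\kappa=\sigma(1-e^{-\rho})/\Lambda\in(0,1)$, and we used $1-e^{-\rho\gamma}\ge(1-e^{-\rho})\gamma$. Iterating gives $E_n\le e^{-\kappa t}E_0+C_t\sqrt\gamma$.

Since $\pi^\star$ is a fixed point of $\mu\mapsto\hat\mu$, Lemma~\ref{lem:linear} and the lower bound in \eqref{eq:sandwich} give $\alpha\rho\,\W_2(\mu_n,\pi^\star)^2\le E_n$. Together with \eqref{eq:close}, this yields a constant $C_1$, independent of $t$ and $n$, such that
\[
\W_2(\pi_t,\pi^\star)^2\le C_1e^{-\kappa t}\big(1+\log(1/\gamma)\big)+C_1e^{C_1t}\sqrt\gamma .
\]
Choose $n=\lceil te^{2(C_1+\kappa)t}\rceil$. Then $\sqrt\gamma\le e^{-(C_1+\kappa)t}$ and $\log(1/\gamma)\le Ct$, so the right hand side is at most $Cte^{-\kappa t}$. \qed

\section{Proof of Proposition~\ref{prop:ips}}
\label{app:ips}

If $W$ is twice continuously differentiable with bounded Hessian and $e^{-W}$ is integrable, the Langevin diffusion with potential $W$ has exactly one invariant probability measure, proportional to $e^{-W}$ \cite[Thm. 2.1]{rt}. A measure $\mu$ is invariant for \eqref{eq:sde} if and only if it is invariant for $P^\mu$, that is, if and only if $\mu=\hat\mu$. The first claim thus follows from Proposition~\ref{prop:min}.

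For $x\in(\rset^d)^N$ let $m_j=j^{-1}\sum_{l\le j}\delta_{x_l}$ and $r_j=h_{m_j}/h_{\pi^\star}$. Differentiating $N\Gun(m_N)=-\sum_l\log h_{m_N}(x_l)$ in $x_i$ gives $\nabla V_{m_N}(x_i)$. Up to a linear time change, \eqref{eq:ips} is therefore the Langevin diffusion with potential $N(\Gun(m_N)+\alpha m_N[U])/\sigma$. By \eqref{eq:R} with $\mu=\hat\mu=\pi^\star$, its unique invariant probability measure is
\[
\Pi\propto e^{\Phi/\sigma}\,\Pi^\star,\qquad \Pi^\star=(\pi^\star)^{\otimes N},\qquad \Phi=-N\Rem(m_N,\pi^\star)=\sum_{i=1}^N\big(\log r_N(x_i)-\pi^\star[r_N-1]\big).
\]
As $\Phi$ is bounded, $H=\KL{\Pi}{\Pi^\star}$ is finite. Jensen's inequality for the normalizing constant gives
\begin{equation}
\label{eq:jensen}
\sigma H\le\Pi[\Phi]-\Pi^\star[\Phi].
\end{equation}

Under $\Pi^\star$, the term $\pi^\star[r_N-1]$ is centred. Given $x_i$, the variable $r_N(x_i)\ge1/C$ has mean $1+O(1/N)$ and variance $O(1/N)$. Hence \eqref{eq:log} gives $-\Pi^\star[\Phi]\le C$.

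From now on expectations are taken under $\Pi$. As in \cite{de,sw}, we introduce the conditional law $\Pi_i$ of $x_i$ given $x_1,\dots,x_{i-1}$. The chain rule and the convexity of relative entropy give
\begin{equation}
\label{eq:chain}
H=\sum_{i=1}^N\Exp\big[\KL{\Pi_i}{\pi^\star}\big]\ge N\KL{\pi^N}{\pi^\star}.
\end{equation}
Let $i\ge2$, and condition on $x_i$ and $m_N$. Since $\Pi$ is exchangeable, $w=r_{i-1}(x_i)/r_N(x_i)\ge1/C$ is then the average of $i-1$ draws without replacement from the numbers $K(x_i,x_l)/h_{m_N}(x_i)$, $l\ne i$. These numbers are bounded by $C$ and have mean $1+O(1/N)$. So $w$ has conditional mean $1+O(1/N)$ and variance at most $C/i$, and \eqref{eq:log} gives $-\Exp[\log w]\le C/i$. Exchangeability also gives $\Exp[\pi^\star[r_N]]=\Exp[\pi^\star[r_{i-1}]]$. Therefore
\[
\Exp\big[\log r_N(x_i)-\pi^\star[r_N-1]\big]\le\Exp\big[\log r_{i-1}(x_i)-\pi^\star[r_{i-1}-1]\big]+\frac Ci\le\Exp\big[\KL{\Pi_i}{\pi^\star}\big]+\frac Ci .
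\]
The last step is \eqref{eq:fenchel}, applied conditionally on $x_1,\dots,x_{i-1}$, which determine $r_{i-1}$.

The term $i=1$ of $\Phi$ is at most $C$, so summing over $i$ gives $\Pi[\Phi]\le H+C(1+\log N)$. By \eqref{eq:jensen}, $\alpha H\le C(1+\log N)$. Finally, Lemma~\ref{lem:linear} and \eqref{eq:chain} give $\rho\,\W_2(\pi^N,\pi^\star)^2\le H/N$, which completes the proof. \qed

\end{document}
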